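\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PX}{\mathcal{P}(\mathcal{X})}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Convergence for Self-Consuming\\ Generative Models with Drifting Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a generative model is retrained on outputs chosen by its users, and the users adapt to what the model shows them, the two form a feedback loop. Wei, Xie, Zhu and Zhang proved that enough reference data makes this loop a contraction, so that all trajectories share one limit. Their proof rests on separate pointwise estimates for the dependence of curation on the model and on the preference. We give a shorter proof, in which a single identity for two coupled pools of candidates controls both at once. The argument covers discrete and continuous instance spaces and every pool size. It also weakens the hypothesis on the synthetic fraction $\eta$ and the choice sharpness $\tau$ from $\eta\,(4e^{2\tau}+(2+4\tau)e^{4\tau})<1$ to $\eta\,(e^{2\tau}+2\tau)<1$. For a contraction guarantee in the same metrics that holds for all pool sizes, the new range of $\eta$ is optimal up to a factor $1+1/e$.
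\end{abstract}

\section{Introduction}

In a \emph{self-consuming} training loop, each model learns partly from samples of its predecessor. If people decide which samples are kept, the loop pushes the model toward their tastes~\cite{Ferbach}, and adding reference data can stabilize it~\cite{Zhao}. Wei, Xie, Zhu and Zhang~\cite{Wei} let the tastes move as well. Their main result, Thm.~3.9, says that the joint update of model and preference is a strict contraction when the synthetic fraction is small. It supplies the unique equilibrium on which their design of reference data is based.

Most of the work in that theorem is a sensitivity analysis of the \textbf{density} $H^K_{p,w}$ of the curated distribution with respect to the model $p$ \cite[Appx.~C.6]{Wei}. To vary the model, the proof splits a difference of products, bounds $H^K_{p,w}$ uniformly, and telescopes over the $K-1$ rival candidates with an oscillation estimate at each step. To vary the preference $w$, it makes a second splitting and estimates two more differences of fractions. It then solves two inequalities for the weight in a product metric and checks that they are compatible.

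This paper works with the \textbf{probability that the chosen sample lies in a given set}. Given the candidates, that probability is a weighted average of zeros and ones. Centering two such averages at their midpoint turns their difference into a sum with one term per candidate, and each term can be bounded by inspection. No estimate of the density and no telescoping is needed, and the model and the preference are varied together. An explicit weight in the metric then gives the contraction.

\begin{table}[ht]
\centering\small
\caption{Sufficient conditions for contraction, with models compared in total variation.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
\textbf{Work} & \textbf{Preference} & \textbf{Pool size} & \textbf{Condition}\\
\midrule
Zhao, Fu and Pham~\cite{Zhao} & Fixed, noisy & $K<\infty$ & $\eta K<1$\\
Wei et al.~\cite{Wei} & Drifting & $K\le\infty$ & $\eta\,(4e^{2\tau}+(2+4\tau)e^{4\tau})<1$\\
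\midrule
\textbf{Thm.~\ref{thm:main}} & Drifting & $K\le\infty$ & $\eta\,(e^{2\tau}+2\tau)<1$\\
\textbf{Rem.~\ref{rem:K}} & Drifting & $K<\infty$ & $\eta\,(K+2\tau)<1$\\
\bottomrule
\end{tabular}
\end{table}

Tbl.~\ref{tab:comparison} compares the resulting guarantees, and Appx.~\ref{sec:related} records where the ingredients come from. The contributions are these:
\begin{itemize}
\item We give a short, self-contained proof of \cite[Thm.~3.9]{Wei} and of its continuous version, under a weaker hypothesis and with an explicit rate (Sec.~\ref{sec:long}). The entire argument is in Appx.~\ref{pf:lemma} and~\ref{pf:main}.
\item We show with a two-point example that the weaker hypothesis is nearly necessary for contraction (Sec.~\ref{sec:sharp}).
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

The model is that of~\cite{Wei}. The instance space $\X$ is any nonempty Borel subset of $\mathbb{R}^m$, which includes the finite and compact cases considered there. The set $\PX$ of probability measures on $\X$ is complete under the total variation distance
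\[
\TV(p,q):=\sup_{A\text{ Borel}}\bigl(p(A)-q(A)\bigr)=\tfrac12\,|p-q|(\X).
\]

\textbf{Preferences \& curation.} Fix a measurable feature map $\varphi:\X\to\mathbb{R}^d$ with $\|\varphi(x)\|=1$ and a sharpness $\tau>0$. A preference is a point $w$ of the closed Euclidean unit ball $\W\subset\mathbb{R}^d$. It gives the instance $x$ the weight
\[
a_w(x):=e^{\tau\langle w,\varphi(x)\rangle}\in[e^{-\tau},e^{\tau}].
\]
The user sees a pool of $K\ge2$ independent samples $X_1,\dots,X_K\sim p$ and keeps one with probability proportional to its weight (the Luce rule). The kept sample has law
\begin{equation}\label{eq:curated}
C(p,w)(A):=\E\left[\frac{\sum_{k=1}^K a_w(X_k)\one_A(X_k)}{\sum_{k=1}^K a_w(X_k)}\right].
\end{equation}
The $K$ terms of the numerator contribute equally, so $C(p,w)$ is the measure written $pH^K_{p,w}$ in~\cite{Wei}, where $H^K_{p,w}(x)=\E\bigl[Ka_w(x)/(a_w(x)+\sum_{k=2}^K a_w(X_k))\bigr]$. For $K=\infty$ the sums become expectations: $C(p,w)(A):=\E_p[a_w\one_A]/\E_p[a_w]$.

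\textbf{Retraining \& preference drift.} Fix a reference distribution $p_{\mathrm{ref}}\in\PX$, a synthetic fraction $\eta\in(0,1)$ and an adaptation rate $\beta\in(0,1]$. With $\bar\varphi(p):=\int\varphi\,dp$, one round sends $(p,w)$ to
\begin{equation}\label{eq:update}
p^+=(1-\eta)\,p_{\mathrm{ref}}+\eta\,C(p,w),
\qquad
w^+=(1-\beta)\,w+\beta\,\bar\varphi(p^+).
\end{equation}
In~\cite{Wei}, $w^+$ is then projected onto $\W$. This has no effect, since $w^+$ is a convex combination of points of $\W$. We write $(p_t,w_t)$ for the iterates of~\eqref{eq:update}, and call its fixed points \textbf{equilibria}.

\textbf{Objective.} We seek a weight $\xi>0$ for which~\eqref{eq:update} contracts the complete metric
\[
d_\xi\bigl((p,w),(q,v)\bigr):=\TV(p,q)+\xi\,\|w-v\|
\qquad\text{on }\PX\times\W.
\]

\section{Long-Term Behavior under Reference Mixing}\label{sec:long}

The only property of curation that we need is the following.

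\begin{lemma}[Joint sensitivity of curation]\label{lem:main}
For all $p,q\in\PX$, $w,v\in\W$ and $2\le K\le\infty$,
\[
\TV\bigl(C(p,w),C(q,v)\bigr)\le e^{2\tau}\,\TV(p,q)+\tau\,\|w-v\|.
\]
\end{lemma}

The proof is in Appx.~\ref{pf:lemma}. Pools from $p$ and $q$ can be drawn together so that, on average, they differ in a fraction $\TV(p,q)$ of the positions. No position carries more than $e^{2\tau}$ times the mean weight, which accounts for the first term. At the other positions only the weights change, and their logarithms move by at most $\tau\|w-v\|$, which accounts for the second.

\textbf{Equilibrium and convergence.} We state the theorem for arbitrary upper bounds on these two coefficients, so that it contains the original statement as a special case.

\begin{theorem}[Global convergence]\label{thm:main}
Let $2\le K\le\infty$, $L_p\ge e^{2\tau}$ and $L_w\ge\tau$, and suppose that $\rho:=\eta(L_p+2L_w)<1$. Then
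\begin{equation}\label{eq:window}
\xi:=\frac{L_w}{\beta L_p}
\quad\text{lies in}\quad
\left(\frac{\eta L_w}{\beta(1-2\eta L_w)},\ \frac{1-\eta L_p}{2\beta\eta L_p}\right),
\end{equation}
and the update~\eqref{eq:update} contracts $d_\xi$ by the factor $\kappa:=1-\beta(1-\rho)<1$. Hence there is exactly one equilibrium $(p^\star,w^\star)$, and from any initial state
\[
d_\xi\bigl((p_t,w_t),(p^\star,w^\star)\bigr)\le\kappa^t\,d_\xi\bigl((p_0,w_0),(p^\star,w^\star)\bigr).
\]
\end{theorem}

The proof is in Appx.~\ref{pf:main}. Taking $L_p=2e^{2\tau}(2+e^{2\tau})$ and $L_w=2\tau e^{4\tau}$ gives \cite[Thm.~3.9]{Wei}, including its interval for $\xi$, together with the version for compact spaces in \cite[Appx.~D]{Wei}. Taking $L_p=e^{2\tau}$ and $L_w=\tau$ gives the weaker hypothesis
\begin{equation}\label{eq:new}
\eta\,(e^{2\tau}+2\tau)<1.
\end{equation}
At $\tau=1$, for example, the bound on $\eta$ rises from about $0.0028$ to about $0.1065$.

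\begin{remark}[Small pools]\label{rem:K}
For finite $K$, Lem.~\ref{lem:main} and Thm.~\ref{thm:main} also hold with $K$ in place of $e^{2\tau}$ (Appx.~\ref{pf:ext}). Thus $\eta(K+2\tau)<1$ suffices. The factor $K$ is the one found by Zhao, Fu and Pham~\cite{Zhao} for fixed preferences.
\end{remark}

\section{How Much Reference Data Does Contraction Require?}\label{sec:sharp}

Little is lost in the short argument, because the term $e^{2\tau}$ in~\eqref{eq:new} is forced.

\begin{proposition}[Necessary condition for contraction]\label{prop:sharp}
Let $\X=\{-1,1\}$, $\varphi(x)=x$ and $K=\infty$. For any $p_{\mathrm{ref}}$, $\beta$ and $\xi>0$, the Lipschitz constant of~\eqref{eq:update} in $d_\xi$ is at least $\eta e^{2\tau}$.
\end{proposition}

The proof is in Appx.~\ref{pf:sharp}. A general contraction theorem for the metrics $d_\xi$ must therefore assume $\eta<e^{-2\tau}$. This exceeds the bound in~\eqref{eq:new} by the factor $1+2\tau e^{-2\tau}\le1+1/e$, which tends to $1$ both as $\tau\to0$ and as $\tau\to\infty$.

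\section{Discussion}\label{sec:discussion}

Wei et al.\ ask about the stability of a population made of several groups \cite[Appx.~F.3]{Wei}. There, group $g$ has population share $\alpha_g$, preference $w_g$ and adaptation rate $\beta_g\in(0,1]$, and the curated law is $\sum_g\alpha_g C(p,w_g)$. Under~\eqref{eq:new}, the same computation gives a unique equilibrium and geometric convergence for any finite number of groups (Appx.~\ref{pf:ext}).

Prop.~\ref{prop:sharp} concerns one-step contraction in $d_\xi$ only, and does not rule out convergence for larger $\eta$. In particular, the experiments of~\cite{Wei} with $\tau=5$, $K=\infty$ and $\eta=0.1$ are outside both their condition and ours. Their results on purely synthetic training ($\eta=1$) are separate from the theorem proved here, and we do not revisit them.

\section{Conclusion}

Global convergence of the model--preference loop follows from one identity for coupled pools and an explicit choice of metric. The same argument locates the threshold for contraction, uniformly in the pool size, within a factor $1+1/e$. It leaves open the largest synthetic fraction for which convergence itself is guaranteed.

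\appendix

\section{Related Work}\label{sec:related}

\paragraph{Curated retraining.} Ferbach et al.~\cite{Ferbach} analyzed retraining on samples chosen by the Luce rule under a fixed reward. Zhao, Fu and Pham~\cite{Zhao} allowed noisy rewards. They proved contraction in total variation when $\eta K<1$, and treated $K=\infty$ in Hilbert's projective metric under further assumptions. Preference drift and the theorem reproved here are due to Wei et al.~\cite{Wei}, whose proof is the only earlier one we know. We keep their metric $d_\xi$ and their plan of adding two coordinate estimates before applying Banach's theorem. Our contribution is the proof of Lem.~\ref{lem:main}, which replaces their sensitivity analysis, and the closed forms for $\xi$ and $\kappa$.

\paragraph{Stability of normalized weights.} For $K=\infty$, curation is Bayes' rule with prior $p$ and likelihood $a_w$, and its Lipschitz stability in total variation is known. For instance, \cite[Thm.~8]{Sprungk} gives the coefficient $2e^{2\tau}$ for changes in $p$; see also~\cite{CL,WG}. For a fixed pool, Lipschitz dependence on $w$ is a familiar property of the softmax. The ratio in~\eqref{eq:curated} is a self-normalized importance sampling estimator, and centering the test function is a standard device in the study of such estimators~\cite{Owen}. Identity~\eqref{eq:identity} below is a symmetric form of that device. Maximal coupling is classical~\cite{Lindvall}.

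\section{Proofs}

Throughout, $\delta:=\TV(p,q)$ and $u:=\|w-v\|$.

\subsection{Proof of Lemma~\ref{lem:main}}\label{pf:lemma}

\begin{proof}
Let $K<\infty$. Take independent pairs $(X_k,Y_k)$, $1\le k\le K$, with $X_k\sim p$, $Y_k\sim q$ and $\Pr(X_k\ne Y_k)=\delta$. (With probability $1-\delta$ draw a common point from the normalized overlap $p\wedge q$, and otherwise draw from the two normalized remainders.) Put $a_k=a_w(X_k)$ and $b_k=a_v(Y_k)$, with sums $S$ and $T$. For a Borel set $A$, let
\[
\mu=\frac1S\sum_k a_k\one_A(X_k),\qquad
\nu=\frac1T\sum_k b_k\one_A(Y_k),\qquad
c=\frac{\mu+\nu}{2}\in[0,1].
\]
By~\eqref{eq:curated}, $\E\mu=C(p,w)(A)$ and $\E\nu=C(q,v)(A)$. Since $\mu-c=c-\nu=(\mu-\nu)/2$,
\begin{equation}\label{eq:identity}
\frac{S+T}{2}\,(\mu-\nu)=S(\mu-c)-T(\nu-c)
=\sum_k\Bigl[a_k\bigl(\one_A(X_k)-c\bigr)-b_k\bigl(\one_A(Y_k)-c\bigr)\Bigr].
\end{equation}
Each bracket is a difference of two numbers in $[-ce^\tau,(1-c)e^\tau]$, so it is at most $e^\tau$. If $X_k=Y_k$, it is at most
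\[
|a_k-b_k|\le|\log a_k-\log b_k|\,\frac{a_k+b_k}{2}\le\tau u\,\frac{a_k+b_k}{2},
\]
where the first step is the trapezoid bound for the integral of the convex function $\exp$. Summing, and dividing by $(S+T)/2\ge Ke^{-\tau}$, gives
\begin{equation}\label{eq:pathwise}
\mu-\nu\le\frac{e^{2\tau}}{K}\sum_k\one\{X_k\ne Y_k\}+\tau u.
\end{equation}
Take expectations, and then the supremum over $A$.

For $K=\infty$, the same lines apply to a single pair $(X,Y)$, with every $\sum_k$ replaced by $\E$ and $K$ replaced by $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Let $\delta^+:=\TV(p^+,q^+)$ and $u^+:=\|w^+-v^+\|$. Lem.~\ref{lem:main} and the bound $\|\int\varphi\,d(p^+-q^+)\|\le|p^+-q^+|(\X)=2\delta^+$ give
\[
\delta^+\le\eta(L_p\delta+L_wu),\qquad u^+\le(1-\beta)u+2\beta\delta^+.
\]
Our weight satisfies $L_w=\beta\xi L_p$, and so $\eta(1+2\beta\xi)L_p=\rho$. Therefore
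\begin{align}
\delta^++\xi u^+&\le\eta(1+2\beta\xi)(L_p\delta+L_wu)+(1-\beta)\,\xi u\label{eq:anyxi}\\
&=\rho\,\delta+(\beta\rho+1-\beta)\,\xi u\ \le\ \kappa\,(\delta+\xi u),\notag
\end{align}
because $\rho\le\beta\rho+1-\beta=\kappa$. Banach's fixed-point theorem gives the unique equilibrium and the rate. Finally, after clearing the positive denominators, each of the two inequalities in~\eqref{eq:window} reads $\eta L_p+2\eta L_w<1$.
\end{proof}

Inequality~\eqref{eq:anyxi} holds for every $\xi>0$. Its coefficient of $\delta$ is below $1$, and its coefficient of $u$ is below $\xi$, exactly on the interval in~\eqref{eq:window}. So every weight in that interval gives a strict contraction, as in~\cite{Wei}.

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{pf:sharp}

\begin{proof}
Let $q_s$ give mass $s\in[0,1]$ to the point $1$. The states $(q_s,1)$ and $(q_0,1)$ are at distance $s$. After one round, their model coordinates alone are at distance
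\[
\eta\,C(q_s,1)(\{1\})=\frac{\eta\,s\,e^{2\tau}}{1-s+se^{2\tau}}.
\]
Divide by $s$ and let $s\downarrow0$.
\end{proof}

\subsection{Proofs of the Extensions}\label{pf:ext}

\paragraph{Small pools (Rem.~\ref{rem:K}).} If the two pools coincide, then $\mu-\nu\le\tau u$ by~\eqref{eq:pathwise}. They differ with probability at most $K\delta$, and $\mu-\nu\le1$ always. Hence $\E(\mu-\nu)\le K\delta+\tau u$, and Appx.~\ref{pf:main} applies to any $L_p\ge K$. \qed

\paragraph{Several groups (Sec.~\ref{sec:discussion}).} Here $\alpha_g>0$, $\sum_g\alpha_g=1$ and $w_g^+=(1-\beta_g)w_g+\beta_g\bar\varphi(p^+)$. Put $u_g=\|w_g-v_g\|$, $\xi_g=\alpha_g\tau e^{-2\tau}/\beta_g$ and $\rho=\eta(e^{2\tau}+2\tau)<1$. Averaging Lem.~\ref{lem:main} over the groups gives $\delta^+\le\eta e^{2\tau}(\delta+\sum_g\beta_g\xi_gu_g)$. As before, $u_g^+\le(1-\beta_g)u_g+2\beta_g\delta^+$. Since $\sum_g\beta_g\xi_g=\tau e^{-2\tau}$,
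\[
\delta^++\sum_g\xi_gu_g^+\le\rho\,\delta+\sum_g\bigl(1-\beta_g(1-\rho)\bigr)\,\xi_gu_g.
\]
The update thus contracts the complete metric $\delta+\sum_g\xi_gu_g$ by the factor $1-(1-\rho)\min_g\beta_g<1$, and Banach's theorem applies. \qed

\end{document}
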